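# Posterior and Predictive Consistency of Gaussian Process Methods from a Sharper Regret Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Seeger, Kakade, and Foster bounded the cumulative log loss of Bayesian Gaussian process (GP) prediction, assuming only that the curvature of the log loss is bounded above. Their bound controls the risk averaged over time. By itself, it controls neither the posterior nor the risk at a given sample size.**

**Under the same assumption, we prove a family of regret bounds against randomized experts. Each is attained by the Gaussian likelihood, and the earlier bound is the weakest, limiting member. It follows that the quantity which bounds the regret also governs the concentration of the ordinary posterior, with explicit constants, uniformly in time, and for adaptively chosen covariates. For independent covariates and a bounded kernel, it also bounds the Kullback risk at every sample size $n$, up to a factor $\log n$ which we show to be unavoidable. Neither log-concavity nor identifiability is required. As an application, we obtain rates for Matérn kernels with covariates of unbounded support.**

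***Index Terms*—Bayesian prediction, Gaussian process, information consistency, Kullback risk, posterior consistency, regret bound, reverse Hölder inequality.**

## I. Introduction

We consider the prediction of a response $y$ from a covariate $\boldsymbol x$ in a separable metric space $\mathcal X$. The model is a family of densities $P(y|a)$, $a\in\mathbb R$, evaluated at $a=u(\boldsymbol x)$ for a latent function $u$. Our only standing assumption on the likelihood is that $\ell_y(a)=-\log P(y|a)$ is twice continuously differentiable in $a$, and that for some $c>0$

$$\ell_y''(a)\le c\qquad\text{for all } y,\ a. \tag{1}$$

This covers Gaussian, logistic, and probit likelihoods. It also covers Student-$t$ noise and finite Gaussian mixtures, whose posteriors can have many modes.

The prior $\Pi$ is a zero-mean GP with continuous paths and continuous covariance function $K$. Its reproducing kernel Hilbert space (RKHS) is $\mathcal H$, with norm $\|\cdot\|_K$. The cumulative log loss of $u$, the Bayesian strategy, and the posterior are

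$$L_n(u)=\sum_{i=1}^n\ell_{y_i}(u(\boldsymbol x_i)),\qquad P_{bs}(\boldsymbol y_{\le n})=\int e^{-L_n}d\Pi,\qquad d\hat\Pi_n=\frac{e^{-L_n}\,d\Pi}{P_{bs}(\boldsymbol y_{\le n})}.$$

Let $\boldsymbol K=(K(\boldsymbol x_i,\boldsymbol x_j))_{i,j\le n}$, and let $R_n=\log|\boldsymbol I+c\boldsymbol K|$ be the *regret term*. The main theorem of Seeger, Kakade, and Foster [1], which first appeared in [2], says that for every data sequence and every $f\in\mathcal H$

$$-\log P_{bs}(\boldsymbol y_{\le n})\le L_n(f)+\tfrac12\|f\|_K^2+\tfrac12R_n. \tag{2}$$

Suppose that the pairs $(\boldsymbol x_i,y_i)$ are i.i.d., with $\boldsymbol x_i\sim\mu$ and $y_i\sim P(\cdot|f(\boldsymbol x_i))$. With $\mathrm D$ denoting relative entropy, the *individual Kullback risk* after $n$ observations is

$$r_n=\mathrm E\,\mathrm D\big[P(y_{n+1}|f(\boldsymbol x_{n+1}))\,\big\|\,P_{bs}(y_{n+1}|\boldsymbol y_{\le n})\big].$$

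By the chain rule, (2) gives

$$\frac1n\sum_{i=0}^{n-1}r_i\le\frac{B_n}{2n},\qquad B_n=\|f\|_K^2+\mathrm E[R_n]. \tag{3}$$

Convergence of this Cesàro average to zero is called *information consistency* [3].

A practitioner, however, uses the current posterior and the current prediction. As discussed in [1], [3], these are harder to control. The risks $r_n$ need not decrease, and for general priors an information consistent method can have an inconsistent posterior. The usual remedies are to verify a global entropy condition or to temper the likelihood.

We show that for GP priors, (1) already suffices. Our main result strengthens (2), still for every individual sequence. To state two consequences, let

$$h^2(a,a')=\int\Big(\sqrt{P(y|a)}-\sqrt{P(y|a')}\Big)^2dy,\qquad H^2(u)=\int h^2(f(\boldsymbol x),u(\boldsymbol x))\,d\mu(\boldsymbol x).$$

Then, for every $f\in\mathcal H$, every $\mu$, and every $n\ge2$,

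$$\mathrm E\int H^2\,d\hat\Pi_n\le\frac{5B_n}{2n},\qquad r_n\le A(1+c\kappa)\frac{(1+B_n)\log n}{n}, \tag{4}$$

where $\kappa=\sup_{\boldsymbol x}K(\boldsymbol x,\boldsymbol x)$ and $A$ denotes a universal constant. The average in (3) can thus be removed at the price of one logarithm, and in general this price has to be paid.

The regret bound is stated in Section II. Its consequences for the posterior and the individual risk are derived in Section III and applied in Section IV. Section V discusses earlier work. The longer proofs are in the Appendices.

## II. Main Result

Let $\Pi_t$ be the zero-mean GP with covariance function $tK$. A *randomized expert* is a distribution $Q$ over functions. It incurs the loss $\mathrm E_Q[L_n(u)]$ and may be chosen in hindsight.

*Theorem 1 (Main Result):* Assume (1). For every sequence $(\boldsymbol x_{\le n},\boldsymbol y_{\le n})$, every $p\ge1$, and every $Q$ with $\mathrm D[Q\,\|\,\Pi_{1/p}]<\infty$,

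$$-\log P_{bs}(\boldsymbol y_{\le n})\le \mathrm E_Q[L_n(u)]+\frac1p\,\mathrm D[Q\,\|\,\Pi_{1/p}]+\frac{p-1}{2p}\log|\boldsymbol I+c\boldsymbol K|. \tag{5}$$

The infimum of the right-hand side over $Q$ is nondecreasing in $p$. For the likelihood $N(y|a,\sigma^2)$ with $c=\sigma^{-2}$, equality is attained for every $p$, every kernel, and every sequence.

The proof is in Appendix I. It does not use that $P(\cdot|a)$ integrates to one, so the theorem holds for any loss satisfying (1).

To recover (2), let $Q$ be $\Pi_{1/p}$ shifted by $f\in\mathcal H$. By the Cameron–Martin formula, the second term of (5) is $\frac12\|f\|_K^2$. By (1), the first is at most $L_n(f)+c\operatorname{tr}\boldsymbol K/(2p)$. Letting $p\to\infty$ gives (2). By monotonicity, the optimized bound at each finite $p$ is at least as strong.

The case $p=1$ is the usual variational bound, which holds for every prior. The gain lies in between. Replacing $K$ by $pK$ shows that one fixed strategy competes with every $Q$ while paying only the fraction $1/p$ of $\mathrm D[Q\,\|\,\Pi]$. In particular, $Q$ can be the posterior, whose sample paths lie outside $\mathcal H$ when $\mathcal H$ is infinite-dimensional. After this replacement, minimizing over $Q$ turns (5) into a reverse Hölder inequality:

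$$\log\int e^{-pL_n}d\Pi\le p\log\int e^{-L_n}d\Pi_p+\frac{p-1}{2}\log|\boldsymbol I+pc\boldsymbol K|. \tag{6}$$

On the left is a power of the likelihood, which is large when the prior contains functions that overfit. On the right is an ordinary marginal likelihood, which can be controlled by martingale arguments. This inequality takes the place of a global entropy condition.

## III. Analysis of the Posterior and the Individual Risk

From now on, the true function $f$ may be any measurable function. With $\boldsymbol f=(f(\boldsymbol x_i))_{i\le n}$, define its *complexity* as

$$C_n=\boldsymbol f^T(\boldsymbol K+c^{-1}\boldsymbol I)^{-1}\boldsymbol f+R_n. \tag{7}$$

The formula for ridge regression and a Gaussian integral give

$$\begin{aligned}C_n&=\min_{g\in\mathcal H}\Big\{\|g\|_K^2+c\sum_{i\le n}(f-g)(\boldsymbol x_i)^2\Big\}+R_n\\&=-2\log\int \exp\Big(-\frac c2\sum_{i\le n}(u-f)(\boldsymbol x_i)^2\Big)d\Pi(u).\end{aligned} \tag{8}$$

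Hence $C_n$ does not decrease when points are added, and $C_n\le\|f\|_K^2+R_n$ for $f\in\mathcal H$.

For $z=(\boldsymbol x,y)$, let $\Delta_z(a)=\ell_y(a)-\ell_y(f(\boldsymbol x))$ be the excess loss. We write $\Delta_i=\Delta_{z_i}(u(\boldsymbol x_i))$, and $\Lambda_n(u)=-\sum_{i\le n}\Delta_i$ for the log likelihood ratio. By (1),

$$\Delta_z(a)+\Delta_z(2s-a)\le2\Delta_z(s)+c(a-s)^2\qquad\text{for all }a,s\in\mathbb R. \tag{9}$$

### A. Concentration of the Posterior

In this subsection, $\boldsymbol x_i$ may depend on the past in any way. We assume only that $y_i\sim P(\cdot|f(\boldsymbol x_i))$ given $\boldsymbol x_i$ and the past.

Call a nonnegative, jointly measurable process $\Psi_n(u)$ with $\Psi_0=0$ a *discrepancy* if $\exp((\Lambda_n(u)+\Psi_n(u))/2)$ is a supermartingale for each fixed $u$. We use three discrepancies:

$$\sum_{i\le n}h^2(f(\boldsymbol x_i),u(\boldsymbol x_i)),\qquad nH^2(u)\ \ \text{(for i.i.d. data)},\qquad\sum_{i\le n}(\Delta_i-2)_+. \tag{10}$$

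The first two qualify because $e^{-\Delta_i/2}$ has conditional mean $1-h^2/2$ given $\boldsymbol x_i$ and the past, and $1-t\le e^{-t}$. The third qualifies because $\max(e^{-\Delta_i/2},e^{-1})\le(1+e^{-\Delta_i})/2$, which has conditional mean one.

*Theorem 2:* Assume (1), and let $\Psi_n$ be a discrepancy. For $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $n$,

$$\log\int e^{\Psi_n/3}\,d\hat\Pi_n\le\frac43C_n+\frac73\log\frac1\delta. \tag{11}$$

On this event, $\hat\Pi_n\{\Psi_n>4C_n+7\log(1/\delta)+3s\}\le e^{-s}$ for all $n$ and all $s>0$. If the data are i.i.d., then also

$$\mathrm E\int\Psi_n\,d\hat\Pi_n\le\frac52\,\mathrm E[C_n]. \tag{12}$$

*Proof:* The following are nonnegative supermartingales starting at one:

$$Z_n=\int e^{\Lambda_n}d\Pi,\qquad Z_n^+=\int e^{\Lambda_n}d\Pi_2,$$

$$Z_n^-=\int e^{\Lambda_n(2f-u)}d\Pi(u),\qquad W_n=\int e^{(\Lambda_n+\Psi_n)/2}d\Pi.$$

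Since $\log|\boldsymbol I+2c\boldsymbol K|\le2R_n$, inequality (6) with $p=2$ gives

$$\log\int e^{2\Lambda_n}d\Pi\le2\log Z_n^++R_n. \tag{13}$$

Write $\Lambda_n+\Psi_n/3=\frac23\cdot\frac{\Lambda_n+\Psi_n}2+\frac13\cdot2\Lambda_n$. Hölder's inequality and (13) yield

$$\log\int e^{\Psi_n/3}d\hat\Pi_n\le\tfrac23\log W_n+\tfrac23\log Z_n^++\tfrac13R_n-\log Z_n. \tag{14}$$

To bound the last term, use the Cauchy–Schwarz inequality, then (9) with $s=f(\boldsymbol x_i)$, then (8):

$$(Z_nZ_n^-)^{1/2}\ge\int e^{(\Lambda_n(u)+\Lambda_n(2f-u))/2}d\Pi(u)\ge e^{-C_n/2}. \tag{15}$$

By concavity of the logarithm, the right-hand side of (14) is therefore at most $\frac43C_n+\frac73\log N_n$, where $N_n=(2W_n+2Z_n^++3Z_n^-)/7$. Ville's maximal inequality gives $\sup_nN_n\le1/\delta$ with probability at least $1-\delta$. This proves (11). The tail bound follows by Markov's inequality.

For (12), Taylor's theorem gives $\Delta_z(f(\boldsymbol x)+t)\le t\ell_y'(f(\boldsymbol x))+ct^2/2$. Since $\mathrm E_y[e^{-\Delta_z(a)}]=1$ for all $a$, we get $\mathrm E_y\exp(-t\ell_y'(f(\boldsymbol x)))\le e^{ct^2/2}$ for all $t$. So $\ell_y'(f(\boldsymbol x))$ is integrable with mean zero, and $\mathrm E_y[\Delta_z(a)]\le c(a-f(\boldsymbol x))^2/2$.

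Now apply $-\log Z_n\le\mathrm D[Q\,\|\,\Pi]-\mathrm E_Q[\Lambda_n]$, with $dQ/d\Pi$ proportional to the integrand in (8). This $Q$ depends only on the covariates, so averaging over the responses gives $\mathrm E[-\log Z_n]\le\frac12\mathrm E[C_n]$. Taking expectations in (14) and using Jensen's inequality proves (12). ∎

### B. The Individual Kullback Risk

Hellinger distance does not control relative entropy, because a rare event can carry a very large log loss. A second use of Theorem 1 lets us bound the contribution of such events. Let

$$\bar r_n=\mathrm E\iint\mathrm D\big[P(\cdot|f(\boldsymbol x))\,\|\,P(\cdot|u(\boldsymbol x))\big]\,d\mu(\boldsymbol x)\,d\hat\Pi_n(u)$$

be the Kullback risk of a single draw from the posterior. By convexity, $r_n\le\bar r_n$.

*Theorem 3:* Assume (1), i.i.d. data, and $K(\boldsymbol x,\boldsymbol x)\le\kappa$ for all $\boldsymbol x$. There is a universal constant $A$ such that for all $n\ge2$

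$$r_n\le\bar r_n\le A(1+c\kappa)\frac{(1+\mathrm E[C_{2n}])\log n}{n}. \tag{16}$$

If in addition each $\ell_y$ is convex, and $\ell_y'(a)^2\le b\,(1+\Delta_z(a)_+)$ for all $z$ and $a$, then

$$r_n\le(13+5b\kappa)\frac{\mathrm E[C_{n+1}]}n. \tag{17}$$

The proof is in Appendix II. Fischer's determinant inequality gives $\mathrm E[R_{2n}]\le2\mathrm E[R_n]$, so (12) and (16) imply (4).

The extra condition for (17) holds for the logistic likelihood with $b=1$. It also holds for the probit likelihood with bounded $f$, because (1) implies $\ell_y'^2\le2c\ell_y$ for a nonnegative loss.

Under (1) alone, neither (12) nor the dependence of (16) on $n$ can be improved.

*Theorem 4:* There is a constant $A_0>0$ with the following properties.

1. For every large $n$, there is a model with $c=6$, $K\equiv1$, and $f=0$ in which $\mathrm E\int H^2d\hat\Pi_n\ge A_0C_n/n$.
2. For infinitely many $n$, there is a model with $c=\kappa=1$ and $f\in\mathcal H$ in which $r_n\ge A_0(1+\mathrm E[C_{2n}])(\log n)/n$.

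The models depend on $n$ and are constructed in Appendix III. In the first, $C_n=\log(1+6n)$, while the effective dimension $\operatorname{tr}[c\boldsymbol K(\boldsymbol I+c\boldsymbol K)^{-1}]$ is below one. So the latter cannot replace $R_n$ in Theorem 2. In the second, the individual risk exceeds the bound (3) on the average risk by a factor of order $\log n$.

## IV. Applications to Consistency and Convergence Rates

### A. Bounded Kernels, Arbitrary Covariate Distributions

Let the data be i.i.d., let $K(\boldsymbol x,\boldsymbol x)\le\kappa$, and let $f$ lie in the closure of $\mathcal H$ in $L_2(\mu)$. For Gaussian and Matérn kernels, this closure is all of $L_2(\mu)$.

Expand $K$ in an orthonormal basis of the separable space $\mathcal H$, and let $K^{(m)}$ be the remainder after $m$ terms. For positive semidefinite matrices, $\log|\boldsymbol I+\boldsymbol A+\boldsymbol B|\le\log|\boldsymbol I+\boldsymbol A|+\operatorname{tr}\boldsymbol B$. Therefore

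$$R_n\le m\log(1+c\kappa n)+c\sum_{i\le n}K^{(m)}(\boldsymbol x_i,\boldsymbol x_i).$$

By dominated convergence, $\int K^{(m)}(\boldsymbol x,\boldsymbol x)\,d\mu\to0$ as $m\to\infty$. The law of large numbers and (8) then give $C_n/n\to0$ almost surely. By (11), for every $\varepsilon>0$, almost surely

$$\hat\Pi_n\{H^2>\varepsilon\}\le e^{-n\varepsilon/4}\qquad\text{for all large }n.$$

No condition on the density or the tails of $\mu$ is needed.

### B. Adaptively Chosen Covariates

Let $K$ be a Matérn kernel on $\mathbb R^d$ with smoothness $\nu>0$, and put $\gamma=d/(2\nu+d)$. Janz, Akhavan, and Tsybakov [5, Corollary 7] prove that there is a constant $B$, depending on $K$ and $c$, such that

$$R_m\le Bm^\gamma\qquad\text{for all } m \text{ and all }\boldsymbol x_1,\dots,\boldsymbol x_m\in[0,1]^d. \tag{18}$$

Let $f\in\mathcal H$, and let the covariates be selected in $[0,1]^d$ by any sequential rule, as in active learning or Bayesian optimization. By (11), with probability at least $1-\delta$, for all $n$,

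$$\int\frac1n\sum_{i\le n}h^2(f(\boldsymbol x_i),u(\boldsymbol x_i))\,d\hat\Pi_n(u)\le\frac{4\|f\|_K^2+4Bn^\gamma+7\log(1/\delta)}n.$$

This holds for every likelihood satisfying (1), and at any stopping time.

### C. Matérn Kernels, Covariates of Unbounded Support

A rate for this setting was left open in [1]. Partition $\mathbb R^d$ into unit cubes $V$, and let $N_V$ count the covariates in $V$. Fischer's inequality, stationarity, and (18) give $R_n\le B\sum_VN_V^\gamma$. Since $N_V^\gamma\le N_V$ and $t\mapsto t^\gamma$ is concave,

$$\mathrm E[R_n]\le B\sum_V\min\{n\mu(V),\,(n\mu(V))^\gamma\}.$$

Suppose that $\mu\{\|\boldsymbol x\|>s\}=O(s^{-\alpha})$ for some $\alpha>0$. There are $O(2^{kd})$ cubes at distance of order $2^k$ from the origin, with total mass $O(2^{-k\alpha})$. By concavity, they contribute $O(\min\{n2^{-k\alpha},\,n^\gamma2^{k\gamma(2\nu-\alpha)}\})$. Splitting the sum over $k$ at $2^k=n^{1/(\alpha+d)}$ gives

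$$\mathrm E[R_n]=\begin{cases}O(n^{d/(2\nu+d)}),&\alpha>2\nu,\\ O(n^{d/(2\nu+d)}\log n),&\alpha=2\nu,\\ O(n^{d/(\alpha+d)}),&\alpha<2\nu.\end{cases} \tag{19}$$

Together with (3) and (4), this gives information, posterior, and individual rates for all $f\in\mathcal H$.

Rougher functions are covered as well. Let $\alpha>2\nu$, let $\mu$ have a bounded density, and let $f$ lie in the $L_2$ Sobolev space on $\mathbb R^d$ of order $\beta\in(0,\nu+d/2]$. In (8), take for $g$ the part of $f$ with frequencies below $\Omega=n^{1/(2\nu+d)}$. As $\mathcal H$ is the Sobolev space of order $\nu+d/2$, both $\|g\|_K^2$ and $n\int(f-g)^2d\mu$ are $O(n\Omega^{-2\beta})$. Hence

$$\mathrm E[C_n]/n=O\big(n^{-2\min(\beta,\nu)/(2\nu+d)}\big).$$

This rate holds for $\mathrm E\int H^2d\hat\Pi_n$, and for $r_n$ in logistic classification. With an extra factor $\log n$, it holds for $r_n$ under any likelihood satisfying (1). Neither $\nu$ nor $\beta$ has to exceed $d/2$.

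### D. Variational Posteriors

For any $Q$, we have $\frac13\mathrm E_Q[\Psi_n]\le\mathrm D[Q\,\|\,\hat\Pi_n]+\log\int e^{\Psi_n/3}d\hat\Pi_n$. Insert (14), and apply Ville's inequality to $(W_n+Z_n^+)/2$. With probability at least $1-\delta$, for all $n$ and all $Q$ with $\mathrm D[Q\,\|\,\Pi]<\infty$,

$$\mathrm E_Q[\Psi_n]\le3\big(\mathrm E_Q[L_n(u)]+\mathrm D[Q\,\|\,\Pi]-L_n(f)\big)+R_n+4\log(1/\delta).$$

Up to the constant $L_n(f)$, the bracket is the criterion minimized in variational inference. For $f\in\mathcal H$, a Gaussian $Q$ which makes it at most $\frac12\|f\|_K^2+\frac12R_n$ is constructed in [1, Appendix I]. So the optimal Gaussian approximation to the posterior satisfies $\mathrm E_Q[\Psi_n]\le\frac32\|f\|_K^2+\frac52R_n+4\log(1/\delta)$.

### E. Misspecified Likelihoods

Now drop the assumption that the responses follow the model. Suppose only that for some $\eta\in(0,1]$ and each measurable $u$, both $e^{\eta\Lambda_n(u)}$ and $e^{\eta(\Lambda_n(u)+\Psi_n(u))/2}$ are supermartingales. The first requirement is a sequential form of the central condition of [6].

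For example, let the likelihood be $N(y|a,\sigma^2)$, while the true noise is conditionally sub-Gaussian with variance proxy $\tau^2\ge\sigma^2$. Then $\eta=\sigma^2/\tau^2$ and $\Psi_n=\sum_i(u-f)(\boldsymbol x_i)^2/(4\sigma^2)$ qualify.

For general priors, misspecification can make tempering necessary [7]. For GP priors under this condition it is not. With probability at least $1-\delta$, for all $n$,

$$\log\int e^{\eta\Psi_n/3}d\hat\Pi_n\le\frac1\eta\Big(\frac52C_n+\frac73\log\frac1\delta\Big).$$

To prove this, put $p=(3-\eta)/\eta$. Define $W_n$ and $Z_n^\pm$ as before, but with all exponents multiplied by $\eta$ and with $\Pi_p$ in place of $\Pi_2$. Apply Hölder's inequality to $\Lambda_n+\eta\Psi_n/3=\frac23\cdot\frac{\eta(\Lambda_n+\Psi_n)}2+\frac13\,p\eta\Lambda_n$, and apply (6) to the loss $\eta\ell_y$. The left-hand side is then at most

$$\tfrac23\log W_n+\tfrac p3\log Z_n^++\tfrac3{2\eta}R_n-\log Z_n.$$

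Since $Z_n^\eta\ge\int e^{\eta\Lambda_n}d\Pi$, the argument for (15) gives $-\log Z_n\le(C_n+\log Z_n^-)/\eta$. The coefficients of the three logarithms add up to at most $7/(3\eta)$, and we conclude as in Theorem 2.

## V. Conclusion

We strengthened the regret bound of [1], [2] under its original hypothesis. The stronger bound shows that a single quantity, $C_n$, controls the average risk, the posterior, and the individual risk of a GP method.

Posterior rates for GP priors are usually derived from tests and sieves. The general theory is due to Ghosal, Ghosh, and van der Vaart [8], and its application to GP priors to van der Vaart and van Zanten [9]. The exponent $2\min(\beta,\nu)/(2\nu+d)$ is familiar from that theory, and we do not claim it. What Theorem 2 adds is one explicit inequality for all likelihoods satisfying (1), computed on the realized covariates and valid under adaptive sampling.

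The closest sequel to [1] is [10], which bounds the posterior risk and allows $f\notin\mathcal H$. It treats Gaussian noise, and its Matérn rates for random covariates require a bounded domain and smoothness above $d/2$. Further results for Gaussian regression with random covariates appear in [11]–[13]. Flynn [14] obtains bounds for squared loss and fixed covariates in terms of a quantity smaller than $R_n$. Such results can be sharper than ours for that particular loss, while Theorem 4 limits what is possible under (1) alone. We know of no earlier bound of the order (16) in this generality.

Zhang [4] gives information-theoretic bounds which need no global condition for tempered posteriors, but need a bracketing condition for the ordinary one. Tempered posteriors and their variational approximations are analyzed further in [15], [16]. Our proof of Theorem 2 follows this line, with (6) replacing the bracketing condition. Mixture supermartingales are a standard route to bounds that are uniform in time [17], [18].

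Some questions remain. Theorem 3 requires independent covariates and a bounded kernel, and we do not claim that its dependence on $c\kappa$ is optimal. The same goes for the dependence on $\eta$ in Section IV-E. Likelihoods of unbounded curvature, such as the Poisson likelihood with exponential link, are not covered.

## Appendix I
## Proof of Theorem 1

We use an inequality of Wehrl type, which is known in analysis. The idea of differentiating in $p$ and applying a logarithmic Sobolev inequality goes back to Carlen's work on entire functions [19]. For log-subharmonic functions on $\mathbb R^n$, see Kalaj [20] and De Philippis and Shenfeld [21, Theorem 1.10]. We give a proof of the form we need.

*Lemma 1:* Let $U\in C^2(\mathbb R^n)$ satisfy $\nabla^2U\preceq\boldsymbol I$ and $\int e^{-U}<\infty$. Put $G(p)=(p/2\pi)^{n/2}\int e^{-pU}$. Then $p^{-1}\log G(p)$ is nonincreasing on $[1,\infty)$.

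*Proof:* We have $U(\boldsymbol w+\boldsymbol v)\le U(\boldsymbol w)+\boldsymbol v^T\nabla U(\boldsymbol w)+\|\boldsymbol v\|^2/2$. Exponentiating and integrating over $\boldsymbol v$ gives

$$\tfrac12\|\nabla U(\boldsymbol w)\|^2\le U(\boldsymbol w)+\log G(1).$$

Thus $U$ is bounded below. It follows that $G$ is finite and continuous on $[1,\infty)$, and differentiable on $(1,\infty)$. For $p>1$, both $U$ and $\|\nabla U\|^2$ are integrable under the density $q\propto e^{-pU}$.

For a smooth, compactly supported $\chi$ with $0\le\chi\le1$, integration by parts gives

$$p\int\chi\|\nabla U\|^2q=\int\big(\chi\operatorname{tr}\nabla^2U+\nabla\chi^T\nabla U\big)q.$$

Let $\chi\uparrow1$ with $\sup\|\nabla\chi\|\to0$. This shows that the Fisher information $\mathcal I(q)=p^2\mathrm E_q\|\nabla U\|^2$ is at most $pn$.

Stam's inequality, the Euclidean logarithmic Sobolev inequality [22], states that $-\int q\log q\ge\frac n2\log(2\pi en/\mathcal I(q))$. Therefore

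$$p^2\frac d{dp}\frac{\log G(p)}p=\frac n2-p\,\mathrm E_q[U]-\log G(p)=\frac n2\log\frac{2\pi e}p+\int q\log q\le0.\qquad∎$$

We now prove the theorem. Under $\Pi_{1/p}$, the vector $(u(\boldsymbol x_i))_i$ is distributed as $\boldsymbol K^{1/2}\boldsymbol\theta$ with $\boldsymbol\theta\sim N(\boldsymbol0,p^{-1}\boldsymbol I)$. Regard $L_n$ as a function of this vector, and put

$$V(\boldsymbol\theta)=L_n(\boldsymbol K^{1/2}\boldsymbol\theta)+\tfrac12\|\boldsymbol\theta\|^2,\qquad U(\boldsymbol w)=V\big((\boldsymbol I+c\boldsymbol K)^{-1/2}\boldsymbol w\big).$$

By (1), $\nabla^2V\preceq\boldsymbol I+c\boldsymbol K$, so $\nabla^2U\preceq\boldsymbol I$. A change of variables gives

$$\int e^{-pL_n}d\Pi_{1/p}=e^{-R_n/2}G(p).$$

By the variational formula for relative entropy, the infimum over $Q$ of the right-hand side of (5) is

$$-\frac1p\log\int e^{-pL_n}d\Pi_{1/p}+\frac{p-1}{2p}R_n=\frac{R_n}2-\frac{\log G(p)}p.$$

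At $p=1$, this equals $-\log P_{bs}(\boldsymbol y_{\le n})$. If $G(1)<\infty$, it is nondecreasing by Lemma 1, which proves (5).

If $G(1)=\infty$, then (5) is trivial. Monotonicity then follows by applying the lemma to $p_0U(\cdot/\sqrt{p_0})$, for any $p_0$ with $G(p_0)<\infty$.

For the Gaussian likelihood, $\nabla^2U=\boldsymbol I$, so $p^{-1}\log G(p)=-\min U$ for all $p$. Equality in (5) then holds for $dQ\propto e^{-pL_n}d\Pi_{1/p}$. ∎

## Appendix II
## Proof of Theorem 3

We begin with a comparison of a familiar type [23]. If $P_1,P_2$ are positive densities, $\zeta=\log(P_1/P_2)$, and $\lambda\ge0$, then

$$\mathrm D[P_1\,\|\,P_2]\le(2+\lambda)\int(\sqrt{P_1}-\sqrt{P_2})^2+\mathrm E_{P_1}(\zeta-\lambda)_+. \tag{20}$$

With $w=e^{-\zeta/2}$, this follows by taking expectations in $\zeta+w^2-1\le(2+\zeta_+)(1-w)^2$. For $w\ge1$, that inequality is $\log w\ge(w-1)-(w-1)^2/2$. For $w\le1$, it follows from $-\log w\le(1-w)/\sqrt w$ and $3-w-2\sqrt w(2-w)=(\sqrt w-1)^2(2\sqrt w+3)\ge0$.

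To prove (16), we bound large losses on the sample by Theorem 2 and transfer the bound to new data. The transfer borrows three ideas: passing to a Lipschitz square root of the loss [24], covering by perceptron updates [25], and the classical swapping of two samples. We run the updates through all scales in a single pass, so that only one logarithm is lost.

We may assume $\mathrm E[C_{2n}]<\infty$ and $\kappa>0$. Put $\bar\kappa=1+c\kappa$.

*Step 1: A Lipschitz surrogate.* Define

$$\phi_z(a)=\inf_{s\in\mathbb R}\sqrt{(\Delta_z(s)-2)_++c(a-s)^2},\qquad\xi_z(a)=\sup_{a'\in\mathbb R}\Big\{-\Delta_z(a')-\frac c4(a'-a)^2\Big\}.$$

The function $\phi_z$ is $\sqrt c$-Lipschitz, being an infimum of such functions. The choices $s=a$ and $s=f(\boldsymbol x)$ show that $\phi_z(a)^2$ is at most $(\Delta_z(a)-2)_+$ and at most $c(a-f(\boldsymbol x))^2$.

Using (9), taking $a'=2s-a$, and minimizing over $s$, we obtain

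$$\Delta_z(a)\le4+2\phi_z(a)^2+\xi_z(a).$$

Next apply (2) with one observation, the constant kernel $2/c$, and the loss $\Delta_z(a+\cdot)$. This gives

$$e^{\xi_z(a)}\le\sqrt3\int e^{-\Delta_z(a')}N(a'|a,2/c)\,da'.$$

Hence $\mathrm E_y[e^{\xi_z(a)}]\le\sqrt3$. Since $t_+\le e^{t-1}$, it follows that $\mathrm E_y(\xi_z(a)-\log n)_+\le1/n$.

Now draw $2n$ independent observations $z_1,\dots,z_{2n}$. Form a set $S$ by choosing one index from each pair $\{i,n+i\}$ with independent fair coins, and let $T$ be its complement. Below, $\hat\Pi_n$, $C_n$, and $Z_n^\pm$ refer to the observations in $S$. The quantity $C_{2n}$ refers to all observations and does not depend on $S$.

Draw $u\sim\hat\Pi_n$ and write $\phi_j=\phi_{z_j}(u(\boldsymbol x_j))$. Inequality (20) with $\lambda=4+\log n$, together with (12) for the last two discrepancies in (10), gives

$$n\bar r_n\le\tfrac52(6+\log n)\mathrm E[C_n]+1+2\,\mathrm E\sum_{j\in T}\phi_j^2,\qquad\mathrm E\sum_{j\in S}\phi_j^2\le\tfrac52\mathrm E[C_n]. \tag{21}$$

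It remains to compare the two sums.

*Step 2: Truncation.* Let $J=\log\int(d\hat\Pi_n/d\Pi)^2d\Pi$. By Jensen's inequality, (13), and (15),

$$\mathrm D[\hat\Pi_n\,\|\,\Pi]\le J\le3C_n+4\log\frac{Z_n^++Z_n^-}2. \tag{22}$$

For every $\boldsymbol x$, we have $\int e^{u(\boldsymbol x)^2/(4\kappa)}d\Pi\le\sqrt2$. The inequalities of Jensen and Cauchy–Schwarz then give

$$\int e^{u(\boldsymbol x)^2/(16\kappa)}d\hat\Pi_n\le\Big(\int e^{u(\boldsymbol x)^2/(8\kappa)}d\hat\Pi_n\Big)^{1/2}\le2^{1/8}e^{J/4}.$$

By (22), the variable $Y_j=u(\boldsymbol x_j)^2/(16\kappa)-C_{2n}$ therefore has $\mathrm E[e^{Y_j}]\le2$. Hence $\mathrm E(Y_j-\log n)_+\le1/n$.

Comparing $C_{2n}$ with the complexity of the single point $\boldsymbol x_j$ shows that $cf(\boldsymbol x_j)^2\le\bar\kappa C_{2n}$. Consequently

$$\phi_j^2\le2cu(\boldsymbol x_j)^2+2cf(\boldsymbol x_j)^2\le32c\kappa(Y_j+C_{2n})+2\bar\kappa C_{2n}.$$

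With $\rho_0^2=34\bar\kappa(C_{2n}+\log n)$, we conclude that

$$\mathrm E\sum_{j=1}^{2n}(\phi_j^2-\rho_0^2)_+\le64\bar\kappa. \tag{23}$$

*Step 3: A short description of the posterior draw.* Let $\boldsymbol v_1,\dots,\boldsymbol v_{2n}$ be the columns of the square root of the covariance matrix of all $2n$ points, so that $\|\boldsymbol v_j\|^2\le\kappa$. Represent $u(\boldsymbol x_j)=\boldsymbol v_j^T\boldsymbol\theta$, where $\boldsymbol\theta$ is standard Gaussian under the prior. The posterior of $\boldsymbol\theta$ has relative entropy $\mathrm D[\hat\Pi_n\,\|\,\Pi]$ with respect to this prior.

Talagrand's inequality [26] states that a distribution with relative entropy $D$ with respect to $N(\boldsymbol0,\boldsymbol I)$ can be coupled to $N(\boldsymbol0,\boldsymbol I)$ with mean squared distance at most $2D$. The coordinatewise quantile coupling achieves this, and it is measurable in the data.

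Apply it given the observations and $S$. We obtain a vector $\boldsymbol w_0$ whose conditional law is always $N(\boldsymbol0,\boldsymbol I)$. Hence $S$ is independent of $(z_1,\dots,z_{2n},\boldsymbol w_0)$. By (22),

$$\mathrm E\|\boldsymbol\theta-\boldsymbol w_0\|^2\le6\,\mathrm E[C_n]. \tag{24}$$

For $l\ge1$, put $\rho_l=2^{-l}\rho_0$ and $\delta_l=\rho_l/(3\sqrt c)$. Starting from $\boldsymbol w=\boldsymbol w_0$, run stages $l=1,2,\dots$ as follows. While some $j$ has $|\boldsymbol v_j^T(\boldsymbol\theta-\boldsymbol w)|>\delta_l$, take the first such $j$ and add $\pm(\delta_l/\kappa)\boldsymbol v_j$ to $\boldsymbol w$, using the sign of $\boldsymbol v_j^T(\boldsymbol\theta-\boldsymbol w)$.

Each update lowers $\|\boldsymbol\theta-\boldsymbol w\|^2$ by at least $\delta_l^2/\kappa=\rho_l^2/(9c\kappa)$, so every stage ends. Let $\boldsymbol w_l$ be the vector after stage $l$, and let $k_l$ be the total number of updates in stages $1,\dots,l$. Since $\sum_{l'\ge l}\rho_{l'}^2=\frac43\rho_l^2$,

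$$\sum_{l\ge1}\rho_l^2k_l\le12c\kappa\|\boldsymbol\theta-\boldsymbol w_0\|^2. \tag{25}$$

Let $\mathcal A_l=\{j:\phi_{z_j}(\boldsymbol v_j^T\boldsymbol w_l)>2\rho_l/3\}$. By the Lipschitz property,

$$\{j:\phi_j>\rho_l\}\subset\mathcal A_l\subset\{j:\phi_j>\rho_l/3\}. \tag{26}$$

*Step 4: Swapping.* Condition on the observations and on $\boldsymbol w_0$. For any fixed set $\mathcal A$ of indices,

$$\mathrm E_S\exp\Big(\tfrac13\big(|\mathcal A\cap T|-2|\mathcal A\cap S|\big)\Big)\le1.$$

Indeed, a pair with one member in $\mathcal A$ contributes the factor $(e^{1/3}+e^{-2/3})/2<1$, and a pair with both members in $\mathcal A$ contributes $e^{-1/3}$.

The set $\mathcal A_l$ is determined by the record of updates. This record is a list of $l$ strings, of total length $k_l$, over an alphabet of $4n$ letters. Give a list of total length $k$ the weight $2^{-l}(8n)^{-k}$. These weights sum to one.

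Average the last display over all lists with these weights, keep only the realized list, and apply Jensen's inequality. We find that, conditionally,

$$\mathrm E|\mathcal A_l\cap T|\le2\,\mathrm E|\mathcal A_l\cap S|+3l\log2+3\log(8n)\,\mathrm E[k_l]. \tag{27}$$

By (26),

$$\sum_{j\in T}\min(\phi_j,\rho_0)^2\le4\sum_{l\ge1}\rho_l^2|\mathcal A_l\cap T|,\qquad\sum_{l\ge1}\rho_l^2|\mathcal A_l\cap S|\le12\sum_{j\in S}\phi_j^2.$$

Multiply (27) by $4\rho_l^2$, which is fixed under the conditioning, and sum over $l$. Using (25) and $\sum_ll4^{-l}=4/9$, we get

$$\mathrm E\sum_{j\in T}\min(\phi_j,\rho_0)^2\le96\,\mathrm E\sum_{j\in S}\phi_j^2+4\,\mathrm E[\rho_0^2]+144c\kappa\log(8n)\,\mathrm E\|\boldsymbol\theta-\boldsymbol w_0\|^2.$$

Together with (21), (23), and (24), this proves (16).

*The convex case.* Return to the original sequence of observations, and let

$$\zeta=\log\frac{P(y_{n+1}|f(\boldsymbol x_{n+1}))}{P_{bs}(y_{n+1}|\boldsymbol y_{\le n})}=\int\Delta_{n+1}\,d\hat\Pi_{n+1}+\mathrm D[\hat\Pi_{n+1}\,\|\,\hat\Pi_n].$$

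The second equality is Bayes' rule. Use coordinates $\boldsymbol\theta$ as in Step 3, now for $n+1$ points. The negative log density of $\hat\Pi_n$ has Hessian at least $\boldsymbol I$. For such a measure, the Bakry–Émery inequality [22] states that $\mathrm D[Q\,\|\,\hat\Pi_n]\le\frac12\mathrm E_Q\|\nabla\log(dQ/d\hat\Pi_n)\|^2$. Thus

$$\zeta\le\int\Big(\Delta_{n+1}+\frac{b\kappa}2\big(1+(\Delta_{n+1})_+\big)\Big)d\hat\Pi_{n+1}\le\lambda+\Big(1+\frac{b\kappa}2\Big)\int(\Delta_{n+1}-2)_+\,d\hat\Pi_{n+1},$$

where $\lambda=2+3b\kappa/2$.

By exchangeability and (12), the last integral has mean at most $\frac52\mathrm E[C_{n+1}]/(n+1)$. By convexity and (12), the squared Hellinger distance from the predictive to the true density has mean at most $\frac52\mathrm E[C_n]/n$. Now (20) gives $r_n\le\frac52(5+2b\kappa)\mathrm E[C_{n+1}]/n$, which implies (17). ∎

## Appendix III
## Lower Bounds

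*Proof of Theorem 4, Part 1:* Here $u$ is a constant with prior $N(0,1)$. Let $y\in\{0,1\}$ and

$$P(1|a)=\tfrac12+\varepsilon e^{-a^2/(2\varepsilon)},\qquad\varepsilon^2=\frac{\log n}{100n}.$$

All probabilities lie in $[\frac14,\frac34]$. The second derivative of $P(1|a)$ is at most $1$ in absolute value, and its squared first derivative is at most $\varepsilon/e$. So (1) holds with $c=6$.

We have $|\Delta_i|\le4\varepsilon$, and the $\chi^2$ bound on relative entropy gives $\mathrm E[\Delta_i]\le6\varepsilon^2$. Hence $\int\Lambda_nd\Pi$ has mean at least $-0.06\log n$ and variance $O(\log n)$. Since $\log Z_n\ge\int\Lambda_nd\Pi$, we get $Z_n\ge n^{-1/8}$ with probability tending to one.

On the other hand, $\int_{|u|\le\sqrt\varepsilon}e^{\Lambda_n}d\Pi$ has mean at most $\sqrt\varepsilon=n^{-1/4+o(1)}$. So the posterior mass of $\{|u|\le\sqrt\varepsilon\}$ tends to zero in probability. Outside this set, $H^2(u)\ge(1-e^{-1/2})^2\varepsilon^2$, which is of order $C_n/n$. ∎

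*Proof of Theorem 4, Part 2:* The model has $N$ false explanations of the data, each of smaller norm than the truth. Each is contradicted by one rare covariate. The last of these covariates arrives within a short window of time, and the risk in that window is large.

Take the linear kernel on $\mathbb R^{N+1}$, with standard basis $\boldsymbol e_0,\dots,\boldsymbol e_N$. Let $y$ be an angle with density

$$P(y|a)\propto\exp\big(M^2\cos(y-a/M)\big).$$

Then (1) holds with $c=1$. Put $f(\boldsymbol x)=M\boldsymbol x^T\boldsymbol\theta^*$, where $\boldsymbol\theta^*=4\pi\boldsymbol e_0$. The space $\mathcal X$ consists of the following points, all of norm at most one.

- The *rare* points $\boldsymbol e_j/2$, $1\le j\le N$, each have probability $q=N^{-4}\log N$.
- The *frequent* points $\boldsymbol e_0,\dots,\boldsymbol e_N$ and $\boldsymbol x^*=(\frac12,1,\dots,1)^T/(N+1)$ share the remaining probability equally.

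Write $u(\boldsymbol x)=M\boldsymbol x^T\boldsymbol\theta$, with $\boldsymbol\theta\sim N(\boldsymbol0,M^{-2}\boldsymbol I)$ under the prior. Define the nondecreasing sequence

$$\varphi_m=\min_{\boldsymbol\theta}\Big\{\tfrac12\|\boldsymbol\theta\|^2+\sum_{i\le m}\big(1-\cos\boldsymbol x_i^T(\boldsymbol\theta-\boldsymbol\theta^*)\big)\Big\}.$$

Let $\omega_i\in(-\pi,\pi]$ be the noise angle $y_i-f(\boldsymbol x_i)/M$. Uniformly in $\boldsymbol\theta$, the quantity $-\Lambda_m/M^2$ differs from the sum above by at most $2\sum_i|\omega_i|$. Also, $\mathrm E|\omega_i|\to0$ as $M\to\infty$.

For fixed $N$ and $m$, there are finitely many covariate sequences. Laplace's method therefore gives $M^{-2}\mathrm E[-\log Z_m]\to\mathrm E[\varphi_m]$. By the chain rule,

$$\lim_{M\to\infty}r_m/M^2=\mathrm E[\varphi_{m+1}-\varphi_m]. \tag{28}$$

Let $m_\pm=\lceil(\log N\pm2)/q\rceil$, so that $m_\pm\sim N^4$. Consider three events:

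1. some rare point is unseen at time $m_-$;
2. every rare point has been seen by time $m_+$;
3. every frequent point has been seen at least $N^3/2$ times by time $m_+$.

The number of unseen rare points at time $m_\pm$ has mean $e^{\mp2}+o(1)$. Its variance is at most its mean, because the indicators are negatively correlated. By the inequalities of Chebyshev and Markov, all three events hold with probability at least $1-2e^{-2}-o(1)$, which exceeds $\frac12$ for large $N$. Suppose they hold.

If $\boldsymbol e_j/2$ is unseen at time $m_-$, then $\boldsymbol\theta=2\pi\boldsymbol e_j$ makes every cosine equal to one. So $\varphi_{m_-}\le2\pi^2$.

We claim that $\varphi_{m_+}\ge2\pi^2+1$ for large $N$. Suppose not, and let $\boldsymbol\theta$ be a minimizer. For each frequent $\boldsymbol x$, the number $\boldsymbol x^T(\boldsymbol\theta-\boldsymbol\theta^*)$ must be within $O(N^{-3/2})$ of $2\pi\mathbb Z$. Taking $\boldsymbol x=\boldsymbol e_j$ shows that $\theta_j=2\pi k_j+O(N^{-3/2})$ for an integer vector $\boldsymbol k$. Since $\|\boldsymbol\theta\|^2\le4\pi^2+2$, this vector is zero or a signed basis vector.

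Next, $|\boldsymbol x^{*T}(\boldsymbol\theta-\boldsymbol\theta^*)|=O(N^{-1/2})$ by Cauchy–Schwarz, so the nearest multiple of $2\pi$ is zero. This number is therefore $O(N^{-3/2})$. Multiplying by $N+1$ gives

$$k_0/2+\sum_{j\ge1}k_j=1+O(N^{-1/2}).$$

Hence $\boldsymbol k=\boldsymbol e_j$ for some $j\ge1$. But $\boldsymbol e_j/2$ has been seen, so

$$\varphi_{m_+}\ge\tfrac12\theta_j^2+1-\cos(\theta_j/2)=2\pi^2+2-o(1),$$

a contradiction.

It follows that $\mathrm E[\varphi_{m_+}-\varphi_{m_-}]\ge\frac12$, while $m_+-m_-\le5/q$. So some $n\in[m_-,m_+)$ has $\mathrm E[\varphi_{n+1}-\varphi_n]\ge q/10$. For this $n$ and large $M$, (28) gives $r_n\ge M^2q/20$, whereas

$$1+\mathrm E[C_{2n}]\le1+\|f\|_K^2+\mathrm E[R_{2n}]\le1+16\pi^2M^2+2n\log2\le160M^2.$$

Since $q\sim(\log n)/(4n)$ as $N\to\infty$, the proof is complete. ∎

## References

[1] M. W. Seeger, S. M. Kakade, and D. P. Foster, "Information consistency of nonparametric Gaussian process methods," *IEEE Trans. Inf. Theory*, vol. 54, no. 5, pp. 2376–2382, 2008.

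[2] S. Kakade, M. Seeger, and D. Foster, "Worst-case bounds for Gaussian process models," in *Advances in Neural Information Processing Systems 18*, 2006.

[3] A. Barron, "Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems," in *Bayesian Statistics 6*, 1998, pp. 27–52.

[4] T. Zhang, "From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation," *Ann. Statist.*, vol. 34, pp. 2180–2210, 2006.

[5] D. Janz, A. Akhavan, and A. B. Tsybakov, "Maximum effective dimension and information gain," arXiv:2608.24450, 2026.

[6] T. van Erven, P. Grünwald, N. Mehta, M. Reid, and R. Williamson, "Fast rates in statistical and online learning," *J. Mach. Learn. Res.*, vol. 16, pp. 1793–1861, 2015.

[7] P. Grünwald and T. van Ommen, "Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it," *Bayesian Anal.*, vol. 12, pp. 1069–1103, 2017.

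[8] S. Ghosal, J. K. Ghosh, and A. W. van der Vaart, "Convergence rates of posterior distributions," *Ann. Statist.*, vol. 28, pp. 500–531, 2000.

[9] A. W. van der Vaart and J. H. van Zanten, "Rates of contraction of posterior distributions based on Gaussian process priors," *Ann. Statist.*, vol. 36, pp. 1435–1463, 2008.

[10] A. W. van der Vaart and J. H. van Zanten, "Information rates of nonparametric Gaussian process methods," *J. Mach. Learn. Res.*, vol. 12, pp. 2095–2119, 2011.

[11] A. Bhattacharya and D. Pati, "Posterior contraction in Gaussian process regression using Wasserstein approximations," arXiv:1502.02336, 2015.

[12] H. Jin, P. K. Banerjee, and G. Montúfar, "Learning curves for Gaussian process regression with power-law priors and targets," arXiv:2110.12231, 2021.

[13] P. Rosa, "$L^2$-posterior contraction rates for Gaussian process and random series priors in Bayesian nonparametric regression models," arXiv:2512.20503, 2025.

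[14] H. Flynn, "Relative information gain and Gaussian process regression," arXiv:2510.04277, 2025.

[15] A. Bhattacharya, D. Pati, and Y. Yang, "Bayesian fractional posteriors," *Ann. Statist.*, vol. 47, pp. 39–66, 2019.

[16] P. Alquier and J. Ridgway, "Concentration of tempered posteriors and of their variational approximations," *Ann. Statist.*, vol. 48, pp. 1475–1497, 2020.

[17] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Advances in Neural Information Processing Systems 24*, 2011.

[18] B. Chugg, H. Wang, and A. Ramdas, "A unified recipe for deriving (time-uniform) PAC-Bayes bounds," arXiv:2302.03421, 2023.

[19] E. A. Carlen, "Some integral identities and inequalities for entire functions and their application to the coherent state transform," *J. Funct. Anal.*, vol. 97, pp. 231–249, 1991.

[20] D. Kalaj, "Contraction property of Fock type space of log-subharmonic functions in $\mathbb R^m$," arXiv:2407.06029, 2024.

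[21] G. De Philippis and Y. Shenfeld, "Optimal transport maps, majorization, and log-subharmonic measures," arXiv:2411.12109, 2024.

[22] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[23] W. H. Wong and X. Shen, "Probability inequalities for likelihood ratios and convergence rates of sieve MLEs," *Ann. Statist.*, vol. 23, pp. 339–362, 1995.

[24] N. Srebro, K. Sridharan, and A. Tewari, "Smoothness, low noise and fast rates," in *Advances in Neural Information Processing Systems 23*, 2010.

[25] T. Zhang, "Covering number bounds of certain regularized linear function classes," *J. Mach. Learn. Res.*, vol. 2, pp. 527–550, 2002.

[26] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, pp. 587–600, 1996.
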